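# Combined Kernel Estimation of Threshold Averages: Faster Rates for Rougher Gaussian Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The share of a population whose conditional mean or treatment effect exceeds a threshold, and the average excess over that threshold, are averages of a discontinuous or kinked function of a nonparametric index. We study them when responses are bounded and the density and conditional means are smooth transformations of one path of a Matérn-type Gaussian field on a $k$-dimensional cube. The index must have a non-vanishing derivative in the roughest coordinate of the field. The transformations, the covariance and the degree of smoothness $v\in(0,1]$ are unknown. For almost every path, a data-driven non-convex combination of kernel estimators is root-$N$ consistent and efficient for the average excess, whatever $v$ and $k$. For the share, its rate exponent can be made arbitrarily close to $(k+v)/(2k+4v)$. In a logistic model with $v<1$, no estimator has a larger exponent, even if the law of the field is known. The optimal rate in that model therefore improves as smoothness falls and as dimension grows.

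***Keywords:*** Combined estimator, unknown smoothness, nonsmooth functional, treatment choice, occupation density.

JEL Classification: C14.

## 1. Introduction

Kernel estimates of a conditional mean are often compared with a threshold. A policy maker asks for what share of the population the conditional treatment effect is positive, and how much is gained by treating only those people. The same quantities arise as the headcount and gap measures of expected poverty, and the second also determines the smallest error rate of a classifier. For an index $\tau(x)$ of $k$ continuous covariates, they are the cases $\gamma=0$ and $\gamma=1$ of the *threshold average*

$$\delta_\gamma=E\big[\tau(x_i)^\gamma\,1\{\tau(x_i)>0\}\big],\qquad 0\le\gamma\le1. \tag{1}$$

Such averages demand more smoothness than the usual ones. For a quadratic functional over a Hölder class of degree $v$, the parametric rate requires $v\ge k/4$ (Bickel and Ritov, 1988; Birgé and Massart, 1995). For the kinked functional $\int|\tau|$, Lepski, Nemirovski and Spokoiny (1999) show in the white noise model that the worst-case rate is only logarithmically better than the rate for $\tau$ itself.

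Root-$N$ inference on $\delta_1$ is possible when the sign of $\tau$ can be learned quickly (Luedtke and van der Laan, 2016). If $\tau(x_i)$ has a bounded density, the usual sufficient condition is uniform convergence faster than $N^{-1/4}$, which calls for $v>k/2$. For integrals over upper contour sets, such as $\delta_0$, Chen and Gao (2025) obtain the one-dimensional nonparametric rate when the index is sufficiently smooth.

Kotlyarova, Schafgans and Zinde-Walsh (KSZW, 2011, 2016, 2021) propose a way to deal with smoothness that is low and unknown, building on Woodroofe (1970) and Kotlyarova and Zinde-Walsh (KZW, 2006). They assume that the bias stabilizes at a power of the bandwidth, estimate that power, and cancel the leading bias by combining bandwidths with weights of both signs. They also report gains for the smoothed maximum score estimator of Horowitz (1992), which involves a threshold. Their results concern the leading bias term and do not determine the best rate that a combination can reach.

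In this paper we determine that rate for threshold averages when the roughness comes from a path of a Gaussian field. The path is drawn once and then held fixed. We assume that the covariance has a power expansion near the diagonal, as Matérn covariances do, and that the index responds to the roughest coordinate of the field. One construction, which uses neither $v$ nor the covariance, gives the following for almost every path.

* If $\gamma>1/2$, the estimator is root-$N$ consistent and asymptotically normal for every $v>0$ and every $k$.
* If $\gamma\le1/2$, its rate exponent can be made arbitrarily close to
$$r_0=\frac12-\Big(\frac12-\gamma\Big)\frac{v}{k+2v}. \tag{2}$$

We also prove that $r_0$ cannot be exceeded in a logistic Matérn model with $v<1$. Since $v/(k+2v)$ is the usual exponent for estimating $\tau$, the share becomes easier to estimate as the index becomes harder to estimate.

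Two effects are responsible. First, a rough path spreads its values evenly, so the *distribution* of $\tau(x_i)$ is very smooth and the threshold can be smoothed at little cost. This principle goes back to Berman (1969); see Geman and Horowitz (1980). Second, the bias from smoothing in $x$ is a sum over many small neighbourhoods of the level set $\{\tau=0\}$. It is large, but it varies so regularly with the bandwidth that a linear combination removes nearly all of it.

The closest rates in the literature concern occupation times of a process observed without noise on a one-dimensional grid (Ngo and Ogawa, 2011; Altmeyer, 2021). In that setting no smoothing is needed. Jacod and Todorov (2014) regain efficiency in volatility estimation by removing a bias with an unknown exponent. Ritov et al. (2014) obtain root-$N$ consistency on sets of prior probability one, but they assume that a uniformly root-$N$ consistent estimator exists.

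Our construction also borrows several devices:

* smoothing of the threshold (Horowitz, 1992; Levy and van der Laan, 2018);
* cross-fitting (e.g., Chernozhukov et al., 2018);
* the generalized jackknife (Schucany, Gray and Owen, 1971; Schucany and Sommers, 1977);
* fitting a linear filter to the data (Goldenshluger and Nemirovski, 1997).

Section 2 gives the notation and assumptions. Section 3 estimates the degree of smoothness. Section 4 bounds the two biases. Section 5 constructs the combined estimator, and Section 6 gives its rate and the lower bound. Most proofs are in the Appendix.

## 2. Notation and Assumptions

The observations $(x_i,z_i)$, $i=1,\dots,N$, are i.i.d. The covariate $x_i$ has density $f$ on $\Omega=[0,1]^k$. The vector $z_i\in R^q$ is bounded and its first coordinate is one. Let

$$p(x)=E(z_i\mid x_i=x)f(x),$$

so that $p_1=f$. The index is $\tau(x)=g(p(x))$, where $g$ is known, smooth and homogeneous of degree zero on an open cone $O\subset\{p_1>0\}$. Throughout, "smooth" means infinitely differentiable, and "dyadic" means of the form $2^{-j}$ with $j\ge0$ an integer.

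For a conditional mean compared with a threshold $s$, take $z=(1,y)$ and $g=p_2/p_1-s$. For the conditional effect of an unconfounded treatment $D$, take $z=(1,D,Dy,(1-D)y)$ and $g=p_3/p_2-p_4/(p_1-p_2)$.

**Assumption 1.** *The field $\xi=(\xi_1,\dots,\xi_d)$ on $\Omega$ is continuous, centred and Gaussian, with covariance $\Gamma(x,y)=E\xi(x)\xi(y)^T$. The coordinate $\xi_1$ is independent of the others.*

*(a) For some $v\in(0,1]$, some $c>0$ and every $\eta>0$,*
$$E|\xi(x)-\xi(y)|^2\le C_\eta|x-y|^{2v-\eta},$$
$$\operatorname{var}\xi_1(x)\ge c,\qquad \operatorname{var}(\xi_1(x)\mid\xi_1(y))\ge c|x-y|^{2v}.$$

*(b) $\Gamma$ is smooth off the diagonal, and its derivatives of order $j$ are bounded by $C_j|x-y|^{-j}$.*

*(c) For every $B$ there is a finite set of pairs $(w,l)$, with $w>0$ and $l\ge0$ an integer, such that*
$$\Gamma(x+tu,x+tu')=\Gamma(x,x)+\sum_{(w,l)}b_{w,l}(x,u,u')\,t^w(\ln t)^l+O(t^B),$$
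*uniformly over $t\in(0,1]$ and $x,\ x+u,\ x+u'\in\Omega$.*

A Matérn covariance with smoothness parameter $\nu>0$ has the form $A_1(r^2)+r^{2\nu}A_2(r^2)$, where $r=|x-y|$ and $A_1,A_2$ are entire. For integer $\nu$ the second term carries a factor $\ln r$. Independent Matérn coordinates with arbitrary parameters therefore satisfy Assumption 1 with $v=\min(\nu_1,1)$, provided that $\nu_1$ is the smallest of their smoothness parameters.

**Assumption 2.** *We have $p(x)=c_\xi F(x,\xi(x))$, where $F:R^k\times R^d\to O$ is smooth and nonrandom, and $c_\xi>0$ is a normalizing constant. The derivative of $T=g\circ F$ with respect to $\xi_1$ vanishes nowhere.*

The same coordinates of $\xi$ may drive the density, the propensity score and the outcome, so confounding can be present at every scale. The last condition is a real restriction: the index must be as rough as the roughest component of $p$. None of $F$, $\Gamma$, $d$ or $v$ is known. In statements about almost every path, $O_p$ and $o_p$ refer to sampling with the path fixed, and constants may depend on the path.

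We use two kernels. The first, $K(x,u)$, is bounded and measurable, satisfies $\int K(x,u)du=1$, and vanishes unless $x+u\in\Omega$. Its dependence on $x$ accommodates the boundary, and it need not have any vanishing moments. From a subsample of size $n'$ and a bandwidth $h\le1$ we form

$$\hat p_h(x)=\frac1{n'h^k}\sum_i z_iK\Big(x,\frac{x_i-x}{h}\Big),\qquad p_h(x)=E\hat p_h(x)=\int K(x,u)p(x+hu)du. \tag{3}$$

The second kernel, $L$, is a real Schwartz function on $R$ whose Fourier transform equals one near zero. Put $\varphi_0(s)=s^\gamma1\{s>0\}$ and, for $0\le\varepsilon\le1$,

$$\varphi_\varepsilon(s)=\int\varphi_0(s-\varepsilon u)L(u)du,\qquad \Phi_\varepsilon(p)=p_1\varphi_\varepsilon(g(p)).$$

The function $\Phi_\varepsilon$ is homogeneous of degree one, so $\nabla\Phi_\varepsilon(p)^Tp=\Phi_\varepsilon(p)$. Our average estimators are sample versions of

$$\delta(h,\varepsilon)=\int_\Omega\nabla\Phi_\varepsilon(p_h(x))^Tp(x)\,dx.$$

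At $h=0$ this equals $\delta(0,\varepsilon)=E\varphi_\varepsilon(\tau(x_i))$.

## 3. Estimation of the Degree of Smoothness

Like Woodroofe (1970) and KSZW, we read the smoothness from differences at a scale where sampling error is negligible. Let $\tilde p$ be the estimator (3) from the whole sample with bandwidth $N^{-1/(2k)}$. Let $t_0=2^{-\lceil\sqrt{\ln N}\rceil}$, and let $e_1$ be the first unit vector. Define $\hat v$ as the point of $[0,1]$ nearest to

$$\frac1{\ln t_0}\ln\int_{[0,1/2]^k}|\tilde p(x+t_0e_1)-\tilde p(x)|\,dx.$$

**Theorem 1.** *Under Assumptions 1 and 2, $\hat v-v=o_p(1)$ for almost every path.*

Proof. See Appendix. ■

## 4. Bias of Linear Combinations of Estimators

There are two sources of bias: smoothing the threshold and smoothing in $x$. The first is small without correction. The second becomes small after bandwidths are combined.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\eta>0$.*

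*(a) For almost every path and all dyadic $\varepsilon$,*
$$|\delta(0,\varepsilon)-\delta_\gamma|\le C\varepsilon^{\gamma+1/2+k/(2v)-\eta}.$$

*(b) For each $\rho\in(0,v)$ there are nonrandom weights $a_0,\dots,a_m$ with $\sum_j a_j=1$ such that, for almost every path,*
$$\Big|\sum_{j=0}^ma_j\delta(2^jh,\varepsilon)-\delta(0,\varepsilon)\Big|\le C\varepsilon^{\gamma+1/2}h^{k/2-\eta}$$
*for all sufficiently small dyadic $h$ and all dyadic $\varepsilon\ge h^{v-\rho}$.*

Proof. See Appendix. ■

The term $k/(2v)$ in (a) is where roughness and dimension help. The bound in (b) has the size of a sum of $\varepsilon h^{-k}$ independent centred terms, each of order $h^k\varepsilon^\gamma$. There is one such term for each cube of side $h$ on which $|\tau|$ is of order $\varepsilon$.

The weights in (b) depend on the unknown exponents in Assumption 1(c). We shall use only their existence.

## 5. Combined Estimator: Construction

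**5.1. The individual estimators.** Let $J=\lceil\ln\ln N\rceil$. After dropping fewer than $2(J!)=N^{o(1)}$ observations, we split the sample into two halves whose size $n$ is divisible by $1,\dots,J$. We continue to write $N$ for $2n$.

Let $\hat p_{h,l}$ be the estimator (3) from the first $n/l$ observations of one half, and put

$$\hat G(x)=\sum_{l=1}^Jc_l\nabla\Phi_\varepsilon(\hat p_{h,l}(x)),\qquad c_l=(-1)^{l-1}\binom Jl.$$

A gradient in this sum is replaced by zero if its argument lies outside $O$ or its norm exceeds $N$. The jackknife weights satisfy $\sum_lc_l=1$ and $\sum_lc_l\,l^j=0$ for $1\le j<J$. Writing $\hat G^{(i)}$ for the version computed from the half that excludes observation $i$, define

$$\hat\delta_N(h,\varepsilon)=\frac1N\sum_{i=1}^N\hat G^{(i)}(x_i)^Tz_i. \tag{4}$$

The leading stochastic term of (4) does not depend on $h$. It is

$$S_N(\varepsilon)=\frac1N\sum_{i=1}^N\nabla\Phi_\varepsilon(p(x_i))^Tz_i-\delta(0,\varepsilon).$$

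**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\kappa>0$. For almost every path, uniformly over $h,\varepsilon\le1$ with $\max\{h^v,(Nh^k)^{-1/2}\}\le\varepsilon N^{-\kappa}$,*
$$E\big(\hat\delta_N(h,\varepsilon)-\delta(h,\varepsilon)-S_N(\varepsilon)\big)^2\le N^{-1+o(1)}\varepsilon^{2\gamma-1}.$$

Proof. See Appendix. ■

**5.2. Bandwidths and weights.** Fix a tuning constant $\theta>0$. Let $\hat h$ and $\hat\varepsilon$ be the largest dyadic numbers not exceeding

$$N^{-1/(k+2\hat v)}\qquad\text{and}\qquad N^{-\hat v/(k+(2+\theta)\hat v)},$$

respectively. Put $Y_j=\hat\delta_N(2^j\hat h,\hat\varepsilon)$ for $j=0,\dots,2J$. For large $N$ all these bandwidths are below one.

We choose the weights so that the combination changes as little as possible when all its bandwidths are rescaled together. Let $(\hat a,\hat b)$ be a measurable solution of the linear program

$$\min_{a,b}\ \max_{0\le i\le J}\Big|\sum_{j=0}^Ja_jY_{i+j}-b\Big|\quad\text{subject to}\quad\sum_ja_j=1,\quad\sum_j|a_j|\le2^J. \tag{5}$$

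The *combined estimator* is $\hat\delta=\sum_{j=0}^J\hat a_jY_j$.

**Lemma 2.** *If a feasible pair $(a,b)$ has objective value at most $e$ in (5), then $|\hat\delta-b|\le(2^{J+1}+1)e$.*

Proof. The pair $(\hat a,\hat b)$ also has value at most $e$. Consider $\sum_{i,j}\hat a_ia_jY_{i+j}$. Summing first over $j$ shows that it is within $2^Je$ of $b$. Summing first over $i$ shows that it is within $2^Je$ of $\hat b$. Finally, $|\hat\delta-\hat b|\le e$. ■

## 6. Performance of the Combined Estimator

Define

$$r(\theta)=\frac{k+(2\gamma+1)v}{2k+(4+2\theta)v}.$$

As $\theta\to0$, this tends to the exponent $r_0$ of (2), uniformly in $v$.

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for almost every path.*

*(a) If $0\le\gamma\le1/2$, then $\hat\delta-\delta_\gamma=O_p(N^{-r(\theta)+\eta})$ for every $\eta>0$.*

*(b) If $1/2<\gamma\le1$ and $\theta<2\gamma-1$, then*
$$\sqrt N(\hat\delta-\delta_\gamma)=\frac1{\sqrt N}\sum_{i=1}^N\psi(x_i,z_i)+o_p(1),\qquad\psi(x,z)=\nabla\Phi_0(p(x))^Tz-\delta_\gamma.$$
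*The function $\psi$ has mean zero and finite variance. The sample variance of the summands in (4), taken at $(\hat h,\hat\varepsilon)$, is consistent for this variance.*

Proof. See Appendix. ■

In the treatment example, let $\pi$ be the propensity score and $\mu_0,\mu_1$ the outcome regressions. For $\gamma=1$,

$$\psi=1\{\tau(x)>0\}\Big[\tau(x)+\frac{D(y-\mu_1(x))}{\pi(x)}-\frac{(1-D)(y-\mu_0(x))}{1-\pi(x)}\Big]-\delta_1.$$

This is the efficient influence function for the gain from optimal treatment (see Luedtke and van der Laan, 2016). The single choice $\theta=1/2$ attains it for every $v$ and $k$. Wald intervals are asymptotically valid whenever its variance is positive.

Part (a) extends to the whole distribution of the index. Let $\hat\delta(s)$ be the combined estimator for $\gamma=0$ with $g$ replaced by $g-s$.

**Corollary.** *Under Assumptions 1 and 2, for almost every path, every bounded interval $I$ and every $\eta>0$,*
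$$\int_I\big(\hat\delta(s)-\Pr(\tau(x_i)>s)\big)^2ds=O_p(N^{-2r(\theta)+\eta}).$$

Proof. See Appendix. ■

The next result shows that the exponent $r_0$ cannot be improved. The model in it satisfies Assumptions 1 and 2.

**Theorem 4.** *Let $\xi$ be a scalar Matérn field with smoothness $v\in(0,1)$. Let $x_i$ be uniform on $\Omega$, and let $y_i$ be binary with $\Pr(y_i=1\mid x_i)=\Lambda(\xi(x_i))$, where $\Lambda$ is the logistic function. Put $\tau=\Lambda(\xi)-1/2$ and let $0\le\gamma\le1/2$. There is $c>0$ such that, for all large $N$ and every estimator $\tilde\delta_N$,*
$$\Pr\big(|\tilde\delta_N-\delta_\gamma|>cN^{-r_0}\big)\ge c,$$
*where the probability is over both the path and the sample. Hence no estimator has error $o_p(N^{-r_0})$ for almost every path, even if it uses the law of $\xi$.*

Proof. See Appendix. ■

In this model, root-$N$ estimation for almost every path is thus possible when $\gamma>1/2$ and impossible when $\gamma<1/2$. Table 1 compares the optimal exponent for the share with the usual exponent for the index.

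Table 1: Rate exponents.

| $v$ | Index, $k=1$ | Share, $k=1$ | Index, $k=5$ | Share, $k=5$ |
|---|---|---|---|---|
| 0.9 | 0.321 | 0.339 | 0.132 | 0.434 |
| 0.5 | 0.250 | 0.375 | 0.083 | 0.458 |
| 0.1 | 0.083 | 0.458 | 0.019 | 0.490 |

## 7. Conclusions

Under Assumptions 1 and 2, estimating the smoothness and combining bandwidths is enough to estimate a kinked average efficiently, at any positive smoothness and in any dimension. For a discontinuous average, the same method comes arbitrarily close to an exponent that is optimal in the model of Theorem 4. That exponent approaches $1/2$ as the index becomes rougher.

The results are asymptotic and hold path by path. They are not uniform over Hölder classes, and the proof uses a large number of bandwidths, so we make no claim about moderate samples. We have not determined the optimal rate for differentiable fields, or for an index smoother than the other components of $p$. Nor have we decided whether exactly root-$N$ is attainable at $\gamma=1/2$.

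## 8. Appendix

**Preliminaries.**

Paths are bounded, so it suffices to prove each almost sure statement on the event $\sup|\xi|\le M$, for every integer $M$. Let $\chi:R^d\to[0,1]$ be smooth, compactly supported and equal to one on the ball of radius $M$, and write $\chi_x=\chi(\xi(x))$. We repeatedly use the fact that nonnegative random variables with summable expectations tend to zero almost surely.

Assumption 1(a) and Kolmogorov's continuity theorem give, almost surely,

$$\xi\text{ and }p\text{ are Hölder continuous of every order below }v. \tag{A.1}$$

Given the other coordinates, $\xi_1(x)$ has a bounded density. The function $T$ is monotone in $\xi_1$, with derivative bounded away from zero on compact sets. Hence $E\chi_x1\{|\tau(x)|\le s\}\le Cs$, and so

$$E\chi_x(\varepsilon+|\tau(x)|)^{-b}\le C\varepsilon^{1-b}\qquad(b>1). \tag{A.2}$$

Integrate the bound $Cs$ over $x$, multiply by $s^{\eta-1}$, and sum over dyadic $s$. It follows that almost surely, for every $\eta>0$,

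$$\operatorname{Leb}\{|\tau|\le s\}\le Cs^{1-\eta}\quad(s\le1),\qquad\int_\Omega(\varepsilon+|\tau|)^{-b}dx\le C\varepsilon^{1-b-\eta}\quad(b\ge1). \tag{A.3}$$

Next consider the smoothed threshold. Put $\omega=\varphi_1-\varphi_0$, so that $\varphi_\varepsilon(s)-\varphi_0(s)=\varepsilon^\gamma\omega(s/\varepsilon)$. Define

$$L_1(s)=\int_{-\infty}^sL-1\{s>0\},\qquad L_{j+1}(s)=\int_{-\infty}^sL_j.$$

All moments of $L$ of positive order vanish, so each $L_j$ is bounded and rapidly decreasing. Write $\varphi_0=\varphi^a+\varphi^b$, where $\varphi^a$ is bounded and supported in $[0,1/2]$, and $\varphi^b$ is smooth with $j$th derivative $O((1+|s|)^{\gamma-j})$. For all $j,n\ge1$,

$$\omega=\varphi^a*L-\varphi^a+(\varphi^b)^{(j)}*L_j,\qquad\omega_n:=\varphi_0*L_n=\varphi^a*L_n+(\varphi^b)^{(j)}*L_{n+j}.$$

Thus $\omega$ is bounded and rapidly decreasing, and it is the $n$th derivative of the bounded function $\omega_n$. Differentiating the first identity gives $|\omega'(s)|\le C|s|^{\gamma-2}$ for $|s|\ge1$. Also, $\varphi_1^{(j)}=\varphi^a*L^{(j)}+(\varphi^b)^{(j)}*L$ is $O((1+|s|)^{\gamma-j})$. By scaling and the chain rule, on compact subsets of $O$,

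$$|\nabla^j\Phi_\varepsilon(p)|\le C_j(\varepsilon+|g(p)|)^{\gamma-j}, \tag{A.4}$$

$$|\nabla\Phi_\varepsilon(p)-\nabla\Phi_0(p)|\le C\varepsilon^\gamma+C|g(p)|^{\gamma-1}\min\{1,\varepsilon/|g(p)|\}\qquad(g(p)\ne0). \tag{A.5}$$

**Proof of Theorem 1.**

Let $V(t)=\int_{[0,1/2]^k}|p(x+te_1)-p(x)|dx$. By (A.1), $V(t)\le Ct^{v-\eta}$.

For the reverse bound, condition on $\xi_1(x)$ and on the other coordinates of the field. The density of $\xi_1(x+te_1)$ is then at most $Ct^{-v}$, so

$$E\chi_{x+te_1}1\{|\tau(x+te_1)-\tau(x)|\le t^{v+\eta}\}\le Ct^\eta.$$

This is summable over dyadic $t$. Hence, almost surely, the measure of the set of such $x$ tends to zero. Since $g$ is Lipschitz on the range of $p$, we get $V(t)\ge ct^{v+\eta}$ for small dyadic $t$. Thus $V(t_0)=t_0^{v+o(1)}$.

With the path fixed, $E\int|\tilde p-p|\le C(N^{-v/(4k)}+N^{-1/4})$. This is smaller than every power of $t_0$, and the result follows. ■

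**Proof of Theorem 2(a).**

Put $U_x=\chi_xF_1(x,\xi(x))\,\omega(\tau(x)/\varepsilon)$. On the event $\sup|\xi|\le M$,

$$\delta(0,\varepsilon)-\delta_\gamma=c_\xi\varepsilon^\gamma\int_\Omega U_xdx.$$

The variable $U_x$ is bounded. Since $|\omega(s)|\le C/(1+|s|)$, (A.2) gives $EU_x^2\le C\varepsilon$.

For $x\ne y$, condition on $\xi(y)$ and on all coordinates of $\xi(x)$ except the first. Then $U_y$ is fixed and $\xi_1(x)$ is normal with standard deviation $\sigma\ge c|x-y|^v$. With $\partial$ denoting the derivative in $\xi_1(x)$,

$$\omega(T/\varepsilon)=\big(\varepsilon(\partial T)^{-1}\partial\big)^n\,\omega_n(T/\varepsilon).$$

Integrate by parts $n$ times. The $j$th derivative of the normal density has $L^1$ norm $C_j\sigma^{-j}$, and all other factors are bounded on the support of $\chi$. Therefore

$$|EU_xU_y|\le C_n(\varepsilon|x-y|^{-v})^n.$$

Use this bound when $|x-y|\ge\varepsilon^{1/v-\eta/k}$, and use the bound $C\varepsilon$ otherwise. For large $n$,

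$$E\Big(\int_\Omega U_xdx\Big)^2\le C\varepsilon^{1+k/v-\eta}.$$

Divide by $\varepsilon^{1+k/v-2\eta}$ and sum over dyadic $\varepsilon$. ■

**Proof of Theorem 2(b).**

By homogeneity we may take $c_\xi=1$. We may also assume $\eta<k$. Below, $0\le t,t'\le2^mh$, where $m$ is chosen in Step 3. Constants may depend on $m$, but the exponents that determine $m$ do not. Note that $\varepsilon\ge h$ and $t^{v-\rho/2}\le C\varepsilon h^{\rho/2}$.

*Step 1: reduction to a polynomial in the increments.* Fix an integer $n\ge2(k+3)/\rho$. Write $\zeta(x)=(x,\xi(x))$ and $\Delta_x(u)=\zeta(x+tu)-\zeta(x)$. Let $e=p_t(x)-p(x)$, and approximate it by

$$\tilde e=\int K(x,u)\sum_{j=1}^{n-1}\frac1{j!}\nabla^jF(\zeta(x))[\Delta_x(u)^{\otimes j}]\,du.$$

By (A.1), $\Delta_x$, $e$ and $\tilde e$ are $O(\varepsilon h^{\rho/2})$, and $e-\tilde e=O((\varepsilon h^{\rho/2})^n)$. Define

$$\Psi_x(t)=\chi_x\sum_{j=2}^{n-1}\frac{1-j}{j!}\nabla^j\Phi_\varepsilon(p(x))[\tilde e^{\otimes j}].$$

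Euler's identity gives $\nabla^{j+1}\Phi_\varepsilon(p)[p]=(1-j)\nabla^j\Phi_\varepsilon(p)$. Expand $\nabla\Phi_\varepsilon(p+e)^Tp$ in $e$ and then replace $e$ by $\tilde e$. By (A.4), both errors are $O(\varepsilon^{-1}h^{n\rho/2})$. So, on the event $\sup|\xi|\le M$ and for small $h$,

$$\delta(t,\varepsilon)-\delta(0,\varepsilon)=\int_\Omega\Psi_x(t)dx+O(h^{k+2}). \tag{A.6}$$

*Step 2: one point.* By Assumption 1(a) and Gaussianity, every fixed moment norm of $\tilde e\,1\{\chi_x>0\}$ is $O(\varepsilon h^{\rho/2})$. Apply (A.4), Hölder's inequality with exponent $1/(1-\rho)$, and (A.2). This gives

$$E\Psi_x(t)^2\le C\sum_{j=2}^{n-1}\varepsilon^{2\gamma-2j+1-\rho}(\varepsilon h^{\rho/2})^{2j}\le C\varepsilon^{2\gamma+1}. \tag{A.7}$$

*Step 3: two distant points.* Let $|x-y|\ge h^{1-\eta/k}$. The product $\Psi_x(t)\Psi_y(t')$ is a finite sum of integrals, against products of kernels, of expressions

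$$G(\xi(x),\xi(y))\,X_1\cdots X_s,\qquad s\le2n^2.$$

Each $X_i$ is a coordinate of an increment $\Delta_x$ at scale $t$ or $\Delta_y$ at scale $t'$. The function $G$ is smooth, has compact support, and does not depend on $t,t'$. By (A.4), its derivatives of order $j$ are $O(\varepsilon^{-2n-j})$.

Remove the factors $X_i$ one at a time by Gaussian integration by parts:

$$E[XH(Z)]=EX\,EH(Z)+\sum_j\operatorname{cov}(X,Z_j)\,E\partial_jH(Z).$$

The expectation becomes a polynomial of degree at most $2n^2$ in $t$, $t'$ and the entries of matrices

$$\Gamma(x+tu,x+tu'),\qquad\Gamma(y+t'u,y+t'u'),\qquad\Gamma(x+tu,y+t'u'),$$

where $u$ or $u'$ may be zero. The coefficients do not depend on $t,t'$ and are $O(h^{-4n^2})$.

Put $B=4n^2+k+3$. Expand matrices of the first two types by Assumption 1(c), with error $O(h^B)$. Expand those of the third type by Taylor's theorem in $(t,t')$. For small $h$, Assumption 1(b) bounds the remainder of order $j$ by $C(h/|x-y|)^j\le Ch^{j\eta/k}$, and we take $j\ge kB/\eta$.

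The entries of $\Gamma$ are bounded, so these replacements change the polynomial by $O(h^{k+3})$. Up to that error, $E\Psi_x(t)\Psi_y(t')$ is therefore a linear combination of products

$$t^w(\ln t)^l\;t'^{w'}(\ln t')^{l'}.$$

Here each pair $(w,l)$ and $(w',l')$ is either $(0,0)$ or has its first entry in a finite set $W\subset(0,\infty)$ and its second entry at most $\bar l$. The set $W$ and the integer $\bar l$ depend only on $\Gamma,k,\rho,\eta$. The expansion also holds at $t=0$ or $t'=0$, where the non-constant factors are zero.

Define the weights by

$$P(s)=\sum_{j=0}^ma_js^j=\prod_{w\in W}\Big(\frac{s-2^w}{1-2^w}\Big)^{\bar l+1}.$$

Then $\sum_j a_j=P(1)=1$. For $w\in W$ and $l\le\bar l$,

$$\sum_ja_j(2^jh)^w(\ln(2^jh))^l=\partial_w^l\big[h^wP(2^w)\big]=0.$$

The operation $\mathcal AH=\sum_ja_jH(2^jh)-H(0)$ thus annihilates every term of the expansion, including constants. Applying it in both $t$ and $t'$ gives

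$$|E[\mathcal A\Psi_x\,\mathcal A\Psi_y]|\le Ch^{k+3}. \tag{A.8}$$

*Step 4: conclusion.* The remaining pairs $(x,y)$ have measure $O(h^{k-\eta})$. For these we use (A.7) and the Cauchy–Schwarz inequality. Together with (A.8), this gives

$$E\Big(\int_\Omega\mathcal A\Psi_xdx\Big)^2\le C\varepsilon^{2\gamma+1}h^{k-\eta}.$$

Divide by $\varepsilon^{2\gamma+1}h^{k-2\eta}$ and sum over the dyadic pairs. There are $O(\ln(1/h))$ values of $\varepsilon$ for each $h$, so the sum is finite. The claim now follows from (A.6). ■

**Proof of Lemma 1.**

Fix a path satisfying (A.1) and (A.3). The hypotheses imply $h\ge N^{-1/k}$ and $\varepsilon\ge N^{-1/2}$. By (A.1), $|p_h-p|\le\varepsilon N^{-\kappa/2}$ for large $N$. For each $x$ and $l$, Bernstein's inequality gives

$$\Pr\big(|\hat p_{h,l}(x)-p_h(x)|>\varepsilon N^{-\kappa/2}\big)\le C\exp(-cN^\kappa/J).$$

Every integrand below is bounded by a fixed power of $N$, so these events contribute less than any power of $N$. Outside them, $\hat p_{h,l}(x)$ is within $o(\varepsilon)$ of $p(x)$. The truncation of the gradient is then inactive, and (A.4) applies with $\tau(x)$ in place of $g(p)$. Put

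$$\mathcal I=\varepsilon^2\int_\Omega(\varepsilon+|\tau|)^{2\gamma-4}dx.$$

By (A.3), $\mathcal I\le N^{o(1)}\varepsilon^{2\gamma-1}$.

It suffices to treat one half of the sample. Let $P_n-P$ denote its centred sample average, with $\hat G$ computed from the other half and held fixed. The error is

$$(P_n-P)\big[(\hat G-\nabla\Phi_\varepsilon(p))^Tz\big]+\int(\hat G-E\hat G)^Tp\,dx+\int\big(E\hat G-\nabla\Phi_\varepsilon(p_h)\big)^Tp\,dx.$$

*First term.* By (A.4) with $j=2$ and $\sum_l|c_l|\le2^J$,

$$E\int|\hat G-\nabla\Phi_\varepsilon(p)|^2dx\le C4^J\mathcal I. \tag{A.9}$$

The second moment of the first term is therefore at most $C4^J\mathcal I/N$.

*Second term.* Let $V=\int\nabla\Phi_\varepsilon(\hat p_{h,l})^Tp\,dx$, and let $V_i$ be the same quantity with $z_i$ set to zero. This changes $\hat p_{h,l}(x)$ only when $|x-x_i|\le\sqrt k\,h$, and then by $O(J/(Nh^k))=o(\varepsilon)$.

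By homogeneity, the gradient of $e\mapsto\nabla\Phi_\varepsilon(p+e)^Tp$ is $-\nabla^2\Phi_\varepsilon(p+e)e$. For $e=o(\varepsilon)$ this is $O(\varepsilon(\varepsilon+|\tau|)^{\gamma-2})$. The Cauchy–Schwarz inequality and $\Pr(|x-x_i|\le\sqrt k\,h)\le Ch^k$ now give $E(V-V_i)^2\le CJ^2\mathcal I/N^2$. By the Efron–Stein inequality,

$$\operatorname{var}V\le\sum_iE(V-V_i)^2\le CJ^2\mathcal I/N.$$

The second term thus has variance at most $C4^JJ^2\mathcal I/N$.

*Third term.* Expand $\nabla\Phi_\varepsilon(\hat p_{h,l}(x))$ about $p_h(x)$ with a remainder of fixed order $n_0\ge4/\kappa$. The remainder is $O(\varepsilon^{-1}N^{-n_0\kappa/2})=O(N^{-3/2})$.

A central moment of order $j\ge1$ of a mean of $n/l$ i.i.d. vectors is a polynomial in $l/n$ of degree less than $j$, with no constant term. Once $J\ge n_0$, the weights $c_l$ annihilate all these polynomials. The third term is therefore $O(2^JN^{-3/2})$.

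Since $2^J=N^{o(1)}$, the three bounds prove the lemma. ■

**Proof of Theorem 3.**

Put $h_0=N^{-1/(k+2v)}$, $\varepsilon_0=N^{-v/(k+(2+\theta)v)}$ and $r=r(\theta)$. For some $\kappa\in(0,v)$,

$$h_0^v=(Nh_0^k)^{-1/2}=\varepsilon_0N^{-2\kappa}.$$

Direct calculation gives

$$\varepsilon_0^{\gamma+1/2+k/(2v)}=N^{-r},\qquad N^{-1/2}\varepsilon_0^{\gamma-1/2}\le\varepsilon_0^{\gamma+1/2}h_0^{k/2}\le N^{-r-\kappa}. \tag{A.10}$$

Fix a path for which the preceding results hold, taking $\rho=\eta=\kappa$ in Theorem 2(b). By Theorem 1, $(\hat h,\hat\varepsilon)$ belongs with probability tending to one to a nonrandom set $\mathcal G_N$ of $O(\ln^2N)$ dyadic pairs, on which $h=h_0N^{o(1)}$ and $\varepsilon=\varepsilon_0N^{o(1)}$ uniformly. For large $N$, Theorem 2 and Lemma 1 apply to every $(2^jh,\varepsilon)$ with $(h,\varepsilon)\in\mathcal G_N$ and $j\le2J$.

Sum the bounds of Lemma 1 over these $N^{o(1)}$ choices and use (A.10). For every $\eta>0$,

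$$\max_{j\le2J}|Y_j-\delta(2^j\hat h,\hat\varepsilon)-S_N(\hat\varepsilon)|=O_p(N^{-r+\eta}).$$

The weights of Theorem 2(b), padded with zeros, are feasible in (5) for large $N$. Take these weights and $b=\delta_\gamma+S_N(\hat\varepsilon)$. By Theorem 2 and (A.10), the objective value is $O_p(N^{-r+\eta})$. Since $\eta$ is arbitrary and $2^J=N^{o(1)}$, Lemma 2 gives

$$\hat\delta-\delta_\gamma=S_N(\hat\varepsilon)+O_p(N^{-r+\eta}). \tag{A.11}$$

If $\gamma\le1/2$, then (A.3) and (A.4) give $ES_N(\varepsilon)^2\le N^{-1+o(1)}\varepsilon^{2\gamma-1}$ on $\mathcal G_N$. Summing over $\mathcal G_N$ and using (A.10) proves (a).

Now let $\gamma>1/2$. By (A.3), $\{\tau=0\}$ is a null set and $\int|\tau|^{2\gamma-2}dx<\infty$. So $\psi$ has finite variance, and Euler's identity shows that its mean is zero. Splitting the range of $|\tau|$ into dyadic intervals, (A.3) and (A.5) give

$$\int|\nabla\Phi_\varepsilon(p)-\nabla\Phi_0(p)|^2dx\le C\varepsilon^{2\gamma-1-\eta}. \tag{A.12}$$

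For small $\eta$ this is a negative power of $N$ on $\mathcal G_N$. Summing over $\mathcal G_N$ shows that $S_N(\hat\varepsilon)=N^{-1}\sum_i\psi(x_i,z_i)+o_p(N^{-1/2})$. The condition $\theta<2\gamma-1$ is equivalent to $r>1/2$, so (A.11) yields the expansion in (b).

Finally, sum (A.9) and (A.12) over $\mathcal G_N$. The mean squared difference between the summands of (4) and $\psi(x_i,z_i)+\delta_\gamma$ is then $o_p(1)$. This proves consistency of the sample variance. ■

**Proof of the Corollary.**

The function $g-s$ satisfies the same conditions as $g$, with constants uniform over $s\in I$. Neither $(\hat h,\hat\varepsilon)$ nor the weights of Theorem 2(b) depend on $s$.

In the proof of Theorem 2, integrate each second moment over $I$ before summing over dyadic values. Both bounds of that theorem then hold almost surely in $L^2(I)$. In Lemma 1 and in the bound for $S_N$, replace (A.3) by

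$$\int_I\int_\Omega(\varepsilon+|\tau-s|)^{-b}dx\,ds\le C\varepsilon^{1-b}\qquad(b=2,4),$$

which holds for every path. Apply Lemma 2 for each $s$, then square and integrate. ■

**Proof of Theorem 4.**

Partition $\Omega$ into cubes $Q$ of side $h=1/\lceil N^{1/(k+2v)}\rceil$, with lower corners $x_Q$. Let $b\ge0$ be smooth, compactly supported in $(0,1)^k$ and equal to one on $[1/4,3/4]^k$. Put $b_Q(x)=b((x-x_Q)/h)$.

*Step 1: splitting the field.* The reproducing kernel Hilbert space of the Matérn field on $R^k$ is the Sobolev space $H^{v+k/2}$, up to equivalence of norms. The functions $b_Q$ have disjoint supports, so

$$\Big\|\sum_Qs_Qb_Q\Big\|_{H^j}^2\le Ch^{k-2j}\sum_Qs_Q^2$$

for integer $j$, and by interpolation for $j=v+k/2$. For a small constant $c_0$, the function $c_0h^v\sum_Q s_Qb_Q$ therefore has reproducing kernel norm at most $|s|$. It follows that $\Gamma-c_0^2h^{2v}\sum_Qb_Q\otimes b_Q$ is positive semidefinite. We may thus write

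$$\xi=\xi'+c_0h^v\sum_QZ_Qb_Q,$$

where $\xi'$ is centred Gaussian and the $Z_Q$ are i.i.d. standard normal, independent of $\xi'$. Note that $\xi'(x_Q)=\xi(x_Q)$.

Given $\xi'$, we have $\delta_\gamma=\sum_Q\delta_Q(Z_Q)$, where $\delta_Q$ is the integral over $Q$. The likelihood factorizes over the cubes, so the $Z_Q$ remain independent given $\xi'$ and the sample.

*Step 2: cubes near the level set.* Regress $\xi'(x)$ on $\xi'(x_Q)$. The coefficient is at most one in absolute value. The residual field is independent of $\xi'(x_Q)$, vanishes at $x_Q$, and has increments of variance at most $C|x-y|^{2v}$. By Dudley's entropy bound, the expected supremum of its absolute value on $Q$ is $O(h^v)$. Hence, for a large constant $M$,

$$\Pr\big(\sup_Q|\xi'|\le Mh^v\big)\ge\tfrac12\Pr(|\xi(x_Q)|\le h^v)\ge ch^v.$$

Put $I_+=[2M/c_0,\,2M/c_0+1]$ and $I_-=-I_+$. The integrand of $\delta_Q$ is nondecreasing in $Z_Q$. On the displayed event and on the central subcube of $Q$, it is at least $ch^{\gamma v}$ when $Z_Q\in I_+$ and zero when $Z_Q\in I_-$. The sets $\delta_Q(I_+)$ and $\delta_Q(I_-)$ are then more than $\lambda=c_1h^{k+\gamma v}$ apart, for some $c_1>0$.

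*Step 3: the sample leaves many cubes undecided.* Given $\xi'$, let $P_\pm$ be the law of the sample conditional on $Z_Q\in I_\pm$. Two Bernoulli laws whose logits differ by $u$ have Kullback–Leibler divergence at most $u^2/8$. By convexity,

$$KL(P_+,P_-)\le CNh^{k+2v}\le C,\qquad\text{so}\qquad\int\min(dP_+,dP_-)\ge\tfrac12e^{-C}.$$

The expectation of the smaller of the two posterior probabilities of $I_+$ and $I_-$ equals $\Pr(Z_Q\in I_+)\int\min(dP_+,dP_-)$. So for some $c_2>0$, both posterior probabilities exceed $c_2$ with probability at least $c_2$, whatever $\xi'$ is.

Let $S$ count the cubes for which this occurs and also $\sup_Q|\xi'|\le Mh^v$. Then $ES\ge ch^{v-k}$. Every counted cube has $|\xi(x_Q)|\le Mh^v$. By Assumption 1(a) and $v<k$,

$$ES^2\le Ch^{v-k}+C\sum_{Q\ne Q'}\frac{h^{2v}}{|x_Q-x_{Q'}|^v}\le Ch^{2(v-k)}.$$

The Paley–Zygmund inequality gives $\Pr(S\ge c_3h^{v-k})\ge c_3$ for some $c_3>0$.

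*Step 4: anti-concentration.* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose that $S$ of the terms in a sum of independent variables each put mass at most $1-c_2$ on every interval of length $\lambda$. Then the sum puts mass at most $C\ell/(\lambda\sqrt{c_2S})$ on every interval of length $\ell\ge\lambda$.

Apply this conditionally on $\xi'$ and the sample, on the event $S\ge c_3h^{v-k}$. Take $\ell=c_4\lambda h^{(v-k)/2}$ with $c_4$ small; then $\ell\ge\lambda$ for large $N$. With conditional probability at least $1/2$, $\delta_\gamma$ lies outside the interval of length $\ell$ centred at $\tilde\delta_N$. Since

$$\ell\asymp h^{k/2+(\gamma+1/2)v}\asymp N^{-r_0},$$

the first assertion follows. The second follows by dominated convergence. ■
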